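# When the Primal and Dual Gap Functions of a Monotone Variational Inequality Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract:** The primal and dual gap functions of a variational inequality coincide when the mapping is skew-affine, that is, affine with skew-symmetric linear part. We study the converse for continuous monotone mappings on a fixed convex body $C\subset\mathbb R^n$, and prove that it holds for all such mappings if and only if $C$ is smooth. On an arbitrary convex body, it holds if some solution is an interior point, or if the mapping is differentiable at every solution. It also holds if continuity, monotonicity and the equality of the gap functions extend to a convex neighbourhood of $C$.

**Key words:** *variational inequality, gap functions, monotone mapping, skew-symmetry, smooth convex body, weakly sharp solution.*

**Mathematics Subject Classification:** *90C33, 47H05, 52A20.*

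## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $X\supseteq C$ be a convex set with nonempty interior $\Omega$. The main cases are $X=C$ and $X=\mathbb R^n$. Given $F:X\to\mathbb R^n$, the *variational inequality problem* asks for a point $p\in C$ with

$$\langle F(p),c-p\rangle\ge 0\quad\text{for all }c\in C.$$

Its *dual problem* has $F(c)$ in place of $F(p)$. Except in Example 4.10, $F$ is assumed to be continuous and *monotone*:

$$m(x,y):=\langle F(x)-F(y),x-y\rangle\ge 0\quad\text{for all }x,y\in X.$$

By the theorem of Hartman and Stampacchia [4], the variational inequality of any continuous mapping on a nonempty compact convex set has a solution. Under monotonicity the two problems have the same compact convex solution set $C^*$, see [3]. Consequently,

$$\langle F(p),q-p\rangle=0\quad\text{for all }p,q\in C^*. \tag{1.1}$$

For $x\in X$, the *primal* and *dual gap functions* are

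$$g(x):=\max_{c\in C}\langle F(x),x-c\rangle,\qquad G(x):=\max_{c\in C}\langle F(c),x-c\rangle.$$

We write $\Gamma(x)$ and $\Lambda(x)$ for the respective sets of maximizers. Thus $\Gamma(x)$ is the set of minimizers of $\langle F(x),\cdot\rangle$ on $C$. The value $g(x)$ requires only one linear minimization, whereas $G$ has the advantage of being convex.

We need a few more notions. The mapping $F$ is *skew-affine* if $F(x)=Mx+b$ with $M^{\mathsf T}=-M$. A *convex body* is a compact convex set with nonempty interior. One of its boundary points is *regular* if it lies on exactly one supporting hyperplane, and *singular* otherwise. A body without singular points is *smooth*. The normal cone to $C$ at $p$ is denoted by $N_C(p)$.

Marcotte and Zhu [10] and Wu and Wu [13] described weakly sharp solutions through error bounds for $G$. Liu and Wu [7, 8] used $g$ and $g+G$ instead, and Liu [6] used weighted sums. The main results of [8] assume that $g\ge G$ or that $g\le G$ on $\mathbb R^n$. For a monotone mapping the first inequality is automatic, so the second means $g=G$. This raises the question of the present paper: *which monotone mappings have equal gap functions?*

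Skew-affine mappings do. This familiar fact is used in algorithms by Juditsky and Nemirovski [5], and in lower complexity bounds by Loginov et al. [9, Appendix G.3]. To our knowledge, no converse has been given for a fixed set $C$. The closest result we know is due to Burachik and Iusem [1] and was extended by Svaiter [12]. It says that a maximal monotone operator whose domain has interior points is skew-affine if it equals all its $\varepsilon$-enlargements. That hypothesis constrains every pair of a point and a vector. The equality $g=G$ is a single scalar equation for the $n$ components of $F$.

Our main result, Theorem 4.7, shows that this equation on a convex body $C$ forces every continuous monotone mapping to be skew-affine exactly when $C$ is smooth. No curvature or strict convexity of $C$, and no differentiability of $F$, is required.

Section 2 describes the sets on which $m$ vanishes. Section 3 relates them to the equality $g=G$ and gives three converses that need no smoothness of $C$. Section 4 treats smooth bodies and presents counterexamples.

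## 2 Leaves of a Monotone Mapping

The set $C$ plays no role in this section. The first two propositions are monotone counterparts of facts on the maximal sets where a nonexpansive mapping is isometric, see Ciosmak [2, Lemmas 2 and 5]. We take the word "leaf" from that work and include the short proofs.

**Proposition 2.1.** *Let $x\in\Omega$, $y\in X$ and $m(x,y)=0$. Then $F$ is affine on $[x,y]$, and so is $z\mapsto\langle F(z)-\eta,z-u\rangle$ for all $\eta,u\in\mathbb R^n$. In particular, if $u\in X$ and $m(\cdot,u)$ vanishes at a point of $(x,y)$, then it vanishes on $[x,y]$.*

*Proof.* For $0<t<1$ put $z=tx+(1-t)y\in\Omega$ and $\zeta=tF(x)+(1-t)F(y)$. Expanding and using $m(x,y)=0$, we obtain

$$\langle\zeta-\eta,z-u\rangle=t\langle F(x)-\eta,x-u\rangle+(1-t)\langle F(y)-\eta,y-u\rangle.$$

For $\eta=F(u)$ the right side is nonnegative. Taking $u=z+sv$, dividing by $s$ and letting $s\downarrow0$ gives $\langle\zeta-F(z),v\rangle\le0$ for every $v$. Hence $\zeta=F(z)$, and the first assertion follows. The second holds because $m(\cdot,u)$ is affine and nonnegative on $[x,y]$. □

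A set $S\subseteq\Omega$ is *null* if $m=0$ on $S\times S$. A *leaf* is a maximal null set. By Zorn's lemma, every null set lies in a leaf.

**Proposition 2.2.** *Each leaf $L$ is convex and closed in $\Omega$, and $F$ is affine on $L$. If $[x,y]\subset\Omega$ is null and $(x,y)$ meets $L$, then $[x,y]\subseteq L$.*

*Proof.* By maximality, $L=\{z\in\Omega:m(z,u)=0\text{ for all }u\in L\}$. All the assertions now follow from continuity and Proposition 2.1. □

The next result is our test for skew-affinity.

**Proposition 2.3.** *Let $U\subseteq\Omega$ be open and convex, and let $q\in U$. If $m(x,q)=0$ for all $x\in U$, then $F$ is skew-affine on $U$.*

*Proof.* We may assume that $q=0$ and $F(0)=0$, so that $\langle F(x),x\rangle=0$ on $U$. For small $v$ this gives $m(v,-v)=0$. For $x\in U$ the function $m(\cdot,x)$ vanishes at $0$, so it vanishes at $v$ by Proposition 2.1. Thus $\langle F(x),v\rangle=-\langle F(v),x\rangle$. Letting $v$ run through a basis of small vectors shows that $F$ is linear on $U$. It is skew-symmetric because $\langle F(x),x\rangle=0$. □

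## 3 Consequences of the Equality of $g$ and $G$

Since $\langle F(c),x-c\rangle=\langle F(x),x-c\rangle-m(x,c)$, we always have $G\le g$ on $X$. Equality holds at $x$ if and only if $m(x,y)=0$ for some $y\in\Gamma(x)$, and in that case

$$\Lambda(x)=\{y\in\Gamma(x):m(x,y)=0\}. \tag{3.1}$$

We first show that the variational inequality on $tx+(1-t)C$ can be solved within a leaf through $x$.

**Proposition 3.1.** *Suppose that $g=G$ on $X$. For each $x\in\Omega$ and $t\in(0,1)$ there exists $y\in C$ such that*

$$m(x,y)=0\quad\text{and}\quad y\in\Gamma(tx+(1-t)y).$$

*Proof.* Let $L$ be a leaf containing $x$, and put $D=C\cap\operatorname{cl}L$. We claim that $\Gamma(z)$ meets $D$ for every $z\in L$.

First let $z$ be in the relative interior of $L$, and take $c\in\Lambda(z)$. For $0\le s<1$, the point $u=z+s(c-z)\in\Omega$ satisfies $m(z,u)=0$. The function $m(\cdot,u)$ is affine and nonnegative on $L$, so it vanishes on $L$. Hence $u\in L$, and letting $s\to1$ gives $c\in D$. The claim extends to every $z\in L$ because $D$ is compact and $\Gamma$ has closed graph.

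Apply the Hartman–Stampacchia theorem to $y\mapsto F(tx+(1-t)y)$ on $D$. It gives $y\in D$ which minimizes $\langle F(z),\cdot\rangle$ on $D$, where $z=tx+(1-t)y\in\Omega\cap\operatorname{cl}L=L$. By the claim, $y\in\Gamma(z)$. □

As a first consequence, $m$ still vanishes when a segment from $\Lambda(x)$ to $x$ is continued beyond $x$.

**Proposition 3.2.** *Suppose that $g=G$ on $X$. Let $x,u\in\Omega$, $y\in\Lambda(x)$ and $x=tu+(1-t)y$ with $0<t<1$. Then $m(u,y)=0$.*

*Proof.* Proposition 3.1 gives $y'\in C$ with $m(u,y')=0$ and $y'\in\Gamma(z)$, where $z=tu+(1-t)y'$. As $y\in\Gamma(x)$, we have

$$0\le m(z,x)=(1-t)\langle F(z)-F(x),y'-y\rangle\le0.$$

Proposition 2.1, applied to $[u,y']$, yields $m(u,x)=0$. Therefore $m(u,y)=m(u,x)/(1-t)+m(x,y)/t=0$. □

The second consequence links every point to a solution. Put

$$G_0(x):=\max_{p\in C^*}\langle F(p),x-p\rangle.$$

**Proposition 3.3.** *Suppose that $g=G$ on $X$. If $x\in\Omega$ and $q\in C^*$ attains $G_0(x)$, then $m(x,q)=0$.*

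*Proof.* For $0<t<1$ take $y_t$ from Proposition 3.1, and put $z_t=tx+(1-t)y_t$. Since $q$ solves the dual problem, $\langle F(y_t),y_t-q\rangle\ge0$. By Proposition 2.1 and $y_t\in\Gamma(z_t)$,

$$t\langle F(x),x-q\rangle\le\langle F(z_t),z_t-q\rangle\le\langle F(z_t),z_t-y_t\rangle=t\langle F(z_t),x-y_t\rangle.$$

Along a sequence $t\downarrow0$, both $y_t$ and $z_t$ converge to a point $p\in C$. Then $p\in\Gamma(p)$, that is, $p\in C^*$. Dividing by $t$ and passing to the limit gives

$$\langle F(x),x-q\rangle\le\langle F(p),x-p\rangle\le G_0(x)=\langle F(q),x-q\rangle.$$

Thus $m(x,q)=0$. □

**Theorem 3.4.** *Let $F$ be continuous and monotone on $X$. Assume one of the following:*

(i) *$C\subset\Omega$;*

(ii) *$C^*$ contains an interior point of $C$;*

(iii) *$F$ is differentiable, relative to $X$, at every point of $C^*$.*

*Then $g=G$ on $X$ if and only if $F$ is skew-affine on $X$.*

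*Proof.* A skew-affine mapping has $m=0$, so $g=G$. Conversely, let $g=G$. By continuity it suffices to prove skew-affinity on $\Omega$.

(i) Fix $q\in C^*$. Let $x\in\Omega$ and let $p$ attain $G_0(x)$, so that $m(x,p)=0$. If $p\ne q$, choose $s>0$ with $u=p+s(p-q)\in\Omega$. By (1.1), $\langle F(p'),u-p'\rangle=0$ for all $p'\in C^*$. Hence $q$ attains $G_0(u)$, and $m(u,q)=0$. Since $p\in(u,q)$, Proposition 2.1 gives $m(x,q)=0$. Now apply Proposition 2.3.

(ii) Let $q\in C^*\cap\operatorname{int}C$. For $p\in C^*$, (1.1) shows that $\langle F(p),\cdot\rangle$ attains its minimum on $C$ at $q$. Hence $F(p)=0$. So $q$ attains $G_0(x)$ for every $x$, and Propositions 3.3 and 2.3 apply.

(iii) Let $M_p$ be a derivative of $F$ at $p\in C^*$. By Proposition 2.1,

$$z\in\Omega,\ m(z,p)=0\ \Longrightarrow\ F(z)=F(p)+M_p(z-p),\quad\langle M_p(z-p),z-p\rangle=0. \tag{3.2}$$

Fix $q\in C^*$. Let $x\in\Omega$ and let $p$ attain $G_0(x)$. By (1.1), $p$ also attains $G_0(z)$ for $z=q+t(x-q)$ with $0<t\le1$. The two identities in (3.2) therefore hold at these points, and by continuity at $z=q$. The first gives $F(x)-F(q)=M_p(x-q)$. The coefficient of $t^2$ in the second then gives $m(x,q)=0$. Thus (3.2) holds with $q$ in place of $p$ for all $z\in\Omega$, and $F$ is skew-affine. □

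**Remark 3.5.** Proposition 2.5 and Theorem 4.5 of [8] assume that $g\le G$ on $\mathbb R^n$, without assuming monotonicity. If $C$ is compact and $F$ is continuous and monotone on $\mathbb R^n$, then by Theorem 3.4(i) this hypothesis holds precisely when $F$ is skew-affine.

## 4 Equality of $g$ and $G$ on Smooth and Nonsmooth Bodies

From now on $X=C$ is a convex body. When all solutions lie on the boundary, Proposition 2.3 cannot be applied at a solution, and the shape of $C$ matters. Smoothness along one face turns out to be enough.

**Theorem 4.1.** *Let $F$ be continuous and monotone on a convex body $C$, and let $g=G$ on $C$. Suppose that some solution lies on a supporting hyperplane $P$ of $C$ which contains no singular point of $C$. Then $F$ is skew-affine.*

The proof uses four propositions, in which these hypotheses remain in force. By Theorem 3.4(ii) we may also assume that $C^*\cap\operatorname{int}C=\emptyset$. We start by extending $F$ to a half-space.

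A hyperplane separating $C^*$ from $\operatorname{int}C$ supports $C$ at every solution, so it equals $P$. Let $e$ be the inner unit normal of $P$. All solutions are regular, so $F(p)=\lambda(p)e$ with $\lambda(p)\ge0$ for $p\in C^*$. Place the origin at a solution which maximizes $\lambda(\cdot)$, and put

$$\lambda:=\lambda(0),\qquad h(x):=\langle e,x\rangle,\qquad W:=\{x:h(x)>0\},\qquad H:=F-\lambda e.$$

Since $\langle F(p),x-p\rangle=\lambda(p)h(x)$, the origin attains $G_0(x)$ for every $x\in\operatorname{int}C$. Propositions 3.3 and 2.1 give $\langle H(x),x\rangle=0$ and $H(tx)=tH(x)$ for such $x$ and $0<t\le1$.

As the origin is regular, every point of $W$ has a positive multiple in $\operatorname{int}C$. We extend $H$ to $W$ by positive homogeneity and keep the notation $F=\lambda e+H$. The extension is continuous, so it agrees with the given mapping on $C\cap W$. For $x,y\in W$,

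$$\langle H(x),x\rangle=0,\qquad m(x,y)=-\langle H(x),y\rangle-\langle H(y),x\rangle. \tag{4.1}$$

Thus $m$ is positively homogeneous in each variable, and $F$ is monotone on $W$. Null sets and leaves now refer to the domain $W$. We also record that

$$x\in\operatorname{int}C,\quad\Gamma(x)\cap P\ne\emptyset\quad\Longrightarrow\quad H(x)=0. \tag{4.2}$$

Indeed, regularity of the points of $C\cap P$ makes $H(x)$ a multiple of $e$, while $\langle H(x),x\rangle=0$.

Next define

$$V:=\{w\in P: m(x+w,y)=m(x,y)\text{ for all }x,y\in W\}.$$

**Proposition 4.2.** *The set $V$ is a linear subspace which contains the direction of every null line in $W$. There is a linear mapping $A:V\to\mathbb R^n$ such that, for $x\in W$ and $w\in V$,*

$$H(x+w)=H(x)+Aw,\qquad\langle H(x),w\rangle=-\langle Aw,x\rangle,\qquad\langle Aw,w\rangle=0.$$

*Proof.* The set $V$ is an additive group, and by homogeneity of $m$ it is closed under positive multiples. Hence it is a subspace.

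Let $x+\mathbb Rw\subset W$ be null. Then $w\in P$, and $H(x+sw)=H(x)+s\omega$ for some $\omega$ with $\langle\omega,w\rangle=0$. For $y\in W$ and all real $s$, (4.1) gives

$$0\le m(x+sw,y)=m(x,y)-s\big(\langle\omega,y\rangle+\langle H(y),w\rangle\big).$$

So $m(\cdot,y)$ is constant on the line, and

$$\langle H(y),w\rangle=-\langle\omega,y\rangle\quad\text{for all }y\in W. \tag{4.3}$$

It follows that $m(y+sw,y)=-s^2\langle\omega,w\rangle=0$. Thus all parallel lines in $W$ are null, and applying the same argument to them gives $w\in V$.

Conversely, for $w\in V$ all lines $x+\mathbb Rw$ in $W$ are null. By (4.3), the vector $\omega$ is independent of $x$ and linear in $w$. Put $Aw=\omega$. □

We now factor out $V$ and the positive scalings. Let $Q$ be the orthogonal projection onto $V$, and for $x\in W$ put

$$\Pi(x):=\mathbb Rx+V,\qquad\pi(x):=\frac{x-Qx}{h(x)},\qquad E:=\{u\in V^\perp:h(u)=1\}.$$

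The mapping $\pi:W\to E$ sends an open segment $(a,b)$ onto $(\pi(a),\pi(b))$, or onto a point if $\pi(a)=\pi(b)$. Moreover, $m(x,y)=h(x)\,m(\pi(x),y)$. Hence a leaf $L$ which contains $x$ also contains $\pi(x)$. By Propositions 2.2 and 4.2, $L\cap E$ is a nonempty closed convex set containing no line.

Call $x\in W$ *extreme* if $\pi(x)$ is not an inner point of a nondegenerate null segment in $E$. This property is unchanged by positive scalings and by translations along $V$. By Proposition 2.2, a point of $L\cap E$ is extreme exactly when it is an extreme point of the convex set $L\cap E$.

**Proposition 4.3.** *Let $x\in\operatorname{int}C$ belong to a leaf $L$, and let $S$ be a face of $L\cap E$ containing $\pi(x)$. Then $\Lambda(x)\subseteq\operatorname{span}S+V$. In particular, $\Lambda(x)\subseteq\Pi(x)$ if $x$ is extreme.*

*Proof.* Let $y\in\Lambda(x)$. For small $s>0$ the points $x_\pm=x\pm s(y-x)$ lie in $\operatorname{int}C$. Proposition 3.2 gives $m(x_-,y)=0$, so $[x_-,x_+]$ is null and lies in $L$. Since $S$ is a face, $\pi(x_\pm)\in S$. Thus $x$ and $x_+$ belong to $\operatorname{span}S+V$, and so does $y$. □

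The next two propositions treat the two possible behaviours of $H$ at extreme points.

**Proposition 4.4.** *If $H$ vanishes at every extreme point of $W$, then $H=0$.*

*Proof.* We use [11, Theorem 18.5]: each point of a closed convex set containing no line is a convex combination of its extreme points plus a nonnegative combination of directions of its half-line faces.

In particular, an extreme point $x$ exists. All points of $x+V$ are extreme, so $A=0$. By Proposition 4.2, the values of $H$ are orthogonal to $V$.

Let $L$ be a leaf and let $S=\{p+tv:t\ge0\}$ be a half-line face of $L\cap E$. The point $p$ is extreme, so $H(p+tv)=t\omega$ for some $\omega\perp V$. By (4.1), $\omega$ is also orthogonal to $p$ and $v$. Choose a positive multiple $x\in\operatorname{int}C$ of $p+v$, and take $y\in\Lambda(x)$. Proposition 4.3 gives

$$\langle F(x),y\rangle=\lambda h(y)\ge0.$$

Hence $0\in\Gamma(x)$, and $\omega=0$ by (4.2).

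Since $H$ is affine on $L\cap E$, the quoted theorem shows that it vanishes there. The leaves cover $E$, and $H(x)=h(x)H(\pi(x))$ because $A=0$. Thus $H=0$. □

**Proposition 4.5.** *Let $x_0\in W$ be extreme with $H(x_0)\ne0$. Then every extreme point sufficiently close to $x_0$ belongs to $\Pi:=\Pi(x_0)$.*

*Proof.* After scaling, $x_0\in\operatorname{int}C$. The operator $B=QA$ on $V$ is skew-symmetric. So $V$ is the orthogonal sum of $V_0:=\ker B$ and $BV$, and $B$ is invertible on $BV$.

*Step 1. There is $e_0\in V^\perp$ with $\langle e_0,x_0\rangle=1$ and the following property. If $z$ is extreme and $\|z-x_0\|$ and $|\beta|$ are small, then $\langle F(z)+\beta e_0,\cdot\rangle$ attains its minimum over $C$ at a point of $\Pi(z)$.*

By Proposition 4.3, it suffices to write $F(z)+\beta e_0$ as a positive multiple of $F(x)$ with $x\in\Pi(z)\cap\operatorname{int}C$.

If $\lambda>0$, take $e_0=e/h(x_0)$. Then $F(z)+\beta e_0=\theta F(z/\theta)$, where $\theta=1+\beta/(\lambda h(x_0))$.

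Let $\lambda=0$, and suppose first that $\langle Aw,x_0\rangle=0$ for all $w\in V_0$. By Proposition 4.2, $QH(x_0)\in BV$, so $QH(x_0+w)=0$ for some $w\in V$. Let $x\in\operatorname{int}C$ be a positive multiple of $x_0+w$. Then $F(x)=H(x)$ is orthogonal to $\Pi$, which contains $x$ and $\Lambda(x)$. Hence $g(x)=0$, and $x$ is an interior solution, which was excluded. Consequently some $w_0\in V_0$ satisfies $\langle Aw_0,x_0\rangle=1$. Take $e_0=Aw_0\in V^\perp$. Then $F(z)+\beta e_0=F(z+\beta w_0)$.

*Step 2. Normalization.* Suppose, contrary to the assertion, that there are extreme points $x_k\notin\Pi$ with $x_k\to x_0$. We multiply $x_k$ by scalars tending to $1$ and then add vectors of $V$ tending to $0$, so as to have

$$\langle e_0,x_k\rangle=1,\qquad a_k:=Q\big(F(x_k)-F(x_0)\big)\in V_0.$$

Note that $a_k\to0$. Fix a small $\sigma>0$. Put $w_k=-\sigma a_k/\|a_k\|$, with $w_k=0$ if $a_k=0$, and define

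$$z_k=x_k+w_k,\qquad\beta_k=\langle F(x_0)-F(z_k),x_0\rangle,\qquad d_k=F(z_k)+\beta_ke_0-F(x_0).$$

Since $Bw_k=0$ and $\langle e_0,z_k-x_0\rangle=0$, we have

$$Qd_k=a_k,\qquad\langle d_k,x_0\rangle=0,\qquad\langle d_k,z_k\rangle=m(z_k,x_0). \tag{4.4}$$

For $\sigma$ small enough and all large $k$, Step 1 gives a minimizer of $\langle F(x_0)+d_k,\cdot\rangle$ over $C$ of the form

$$y_k=\rho_kz_k+v_k,\qquad v_k\in V,\qquad\rho_k=h(y_k)/h(z_k)\ge0.$$

*Step 3. Comparison of the minimizers.* All these sequences are bounded, so we may assume that $(d_k,w_k,\rho_k,v_k)\to(d,w,\rho,v)$. The point $y=\rho(x_0+w)+v\in C\cap\Pi$ minimizes $\langle F(x_0)+d,\cdot\rangle$ over $C$. By (4.4), $d\perp\Pi$. Thus $y$ minimizes $\langle F(x_0),\cdot\rangle$ over $C\cap\Pi$. This set contains $\Lambda(x_0)$, so $y\in\Gamma(x_0)$. As $H(x_0)\ne0$, (4.2) gives $\rho>0$.

By (4.4) and the choice of $w_k$, for large $k$,

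$$\begin{aligned}\langle d_k,y_k-y\rangle&=\rho_km(z_k,x_0)+\rho\sigma\|a_k\|+\langle a_k,\,v_k-v+\rho(w_k-w)\rangle\\&\ge\rho_km(z_k,x_0)\ge0.\end{aligned}$$

On the other hand, the minimizing properties of $y_k$ and $y$ give

$$\langle d_k,y_k-y\rangle\le-\langle F(x_0),y_k-y\rangle\le0.$$

Equality therefore holds throughout. Hence $y_k\in\Gamma(x_0)$ and $m(y_k,x_0)=\rho_km(z_k,x_0)=0$. By (3.1) and Proposition 4.3, $y_k\in\Lambda(x_0)\subseteq\Pi$. Since $\rho_k>0$ for large $k$, this implies $x_k\in\Pi$, a contradiction. □

*Proof of Theorem 4.1.* If $H$ vanishes at all extreme points, then $F$ is constant by Proposition 4.4. Otherwise take $x_0$ as in Proposition 4.5, and put $q=\pi(x_0)$. If $p\in E$ is extreme and close to $q$, then $h(x_0)p+Qx_0$ is extreme and close to $x_0$, which forces $p=q$. So for some $r>0$ the set

$$K=\{u\in E:\|u-q\|\le r\}$$

contains no extreme point of $W$ other than $q$.

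We claim that $m(u,q)=0$ for all $u\in E$ near $q$. If not, there are $u_k\to q$ in $K$ and leaves $L_k$ with $u_k\in L_k$ and $q\notin L_k$. An extreme point of the compact convex set $L_k\cap K$ at distance less than $r$ from $q$ would be an extreme point of $L_k\cap E$, which is impossible. By the theorems of Minkowski and Carathéodory, $u_k$ is therefore a convex combination of $n$ points of $L_k\cap E$ at distance $r$ from $q$.

Passing to a subsequence, we find that $q$ lies in the convex hull of a null subset of $\{u\in E:\|u-q\|=r\}$. For a leaf $L$ containing this subset, $q$ belongs to $L\cap E$ and is not an extreme point of it. This contradiction proves the claim.

By continuity of $\pi$, the function $m(\cdot,q)$ vanishes on an open ball $U\subset W$ centred at $q$. Proposition 2.3 shows that $U$ is null. As $q$ is extreme, $E=\{q\}$. Hence $m(x,q)=h(x)m(q,q)=0$ for all $x\in W$. By Proposition 2.3 again, $F$ is skew-affine on $W$, and by continuity on $C$. □

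In the other direction, every singular point gives rise to a counterexample.

**Example 4.6.** Let $p$ be a singular point of a convex body $C$, and let $a\ne b$ be inner unit normals at $p$. They are linearly independent because $C$ has interior points. For $x\in C$ put

$$\alpha=\langle a,x-p\rangle\ge0,\qquad\beta=\langle b,x-p\rangle\ge0,\qquad\kappa=\frac{\alpha}{\alpha+\beta},$$

with $\kappa=0$ if $\alpha=\beta=0$. For $0<\varepsilon\le1/\operatorname{diam}C$ define

$$F(x)=a+b+\varepsilon\kappa(\beta a-\alpha b).$$

This mapping is Lipschitz, since $\kappa\alpha$ and $\kappa\beta$ have bounded gradients as functions of $\alpha,\beta>0$. Using primes for the values at $x'$, we compute

$$m(x,x')=\varepsilon(\kappa-\kappa')(\alpha\beta'-\alpha'\beta)=\varepsilon(\alpha+\beta)(\alpha'+\beta')(\kappa-\kappa')^2.$$

So $F$ is monotone. It is not skew-affine, because $\kappa$ is not constant on $\operatorname{int}C$. Each $F(x)$ is a nonnegative combination of $a$ and $b$, so $p\in\Gamma(x)$. Since $m(x,p)=0$, we obtain $g=G$ on $C$.

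**Theorem 4.7.** *For a convex body $C\subset\mathbb R^n$ the following are equivalent:*

(i) *$C$ is smooth.*

(ii) *Every continuous monotone $F:C\to\mathbb R^n$ with $g=G$ on $C$ is skew-affine.*

(iii) *Every Lipschitz monotone $F:C\to\mathbb R^n$ with $g=G$ on $C$ is skew-affine.*

*Proof.* (i) ⇒ (ii): A solution exists. Apply Theorem 3.4(ii) if it is an interior point, and Theorem 4.1 otherwise. The implication (ii) ⇒ (iii) is immediate, and (iii) ⇒ (i) follows from Example 4.6. □

**Remark 4.8.** Weak sharpness does not exclude the counterexamples. If $N_C(p)$ has interior points, add a constant vector from $-\operatorname{int}N_C(p)$ to the mapping of Example 4.6. The stated properties persist, and now $C^*=\{p\}$ and $-F(p)\in\operatorname{int}N_C(p)$. This is weak sharpness in the sense of [8, (1.1)].

If $C$ is strictly convex, the hypothesis on $P$ in Theorem 4.1 just says that some solution is a regular boundary point. For general bodies, regularity of all the solutions is not enough.

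**Example 4.9.** In $\mathbb R^5$, with fifth unit vector $e_5$, let

$$K=\{x:(x_1-1)^2+x_2^2+x_3^2\le1,\ x_4=x_5=0\},\qquad D=K+\{x:\|x-e_5\|\le1\}.$$

For $x\in D$ write $(x_4,x_5)=r(\sin\theta,\cos\theta)$ with $r\ge0$ and $|\theta|\le\pi/2$, and put

$$F(x)=(x_2,\ -x_1,\ x_5,\ x_5\sin\theta,\ 1-x_3-x_4\sin\theta).$$

Then $F$ is continuous and

$$m(x,x')=rr'(\sin\theta-\sin\theta')\sin(\theta-\theta')\ge0.$$

In particular, $m(x,y)=0$ for $y\in K$. The function

$$\mu(x):=\min_{y\in K}\langle F(x),y\rangle=x_2-\sqrt{x_1^2+x_2^2+x_5^2}$$

is negative on $D\setminus\{0\}$. Define

$$C=\{c\in D:\langle F(x),c\rangle\ge\mu(x)\text{ for all }x\in D\}.$$

This compact convex set contains $K$, and $\Gamma(x)$ meets $K$ for every $x\in C$. Hence $g=G$ on $C$.

Let $v_5>0$. Since $F(0)=e_5$, we have $\langle F(x),v\rangle>0$ for $x\in D$ near $0$. On the rest of $D$, $\mu$ is bounded above by a negative constant. So $tv\in C$ for small $t>0$. It follows that $C$ is a convex body, that $0$ is regular, and that $m$ is not identically zero on $C\times C$.

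Finally, $0\in C^*$, and (1.1) gives $\mu(p)=\langle F(p),p\rangle=0$ for every $p\in C^*$. Thus the only solution is the regular point $0$, and yet $F$ is not skew-affine.

Monotonicity cannot be omitted either.

**Example 4.10.** Let $C$ be the unit disc in $\mathbb R^2$ and $J$ a rotation by a right angle. With $r=\|x\|$, put

$$F(x)=\frac{Jx+(1-r)x}{\sqrt{1+(1-r)^2}+r(1-r)}.$$

Then $g(x)=\langle F(x),x\rangle+\|F(x)\|=\|x\|$. For $c\in C$ we have $\|F(c)\|\le1$ and $\langle F(c),c\rangle\ge0$, so $G(x)\le\|x\|$. Equality holds because $F(c)=Jc$ on the unit circle. Thus $F$ is continuous and $g=G$ on a smooth body. But $m(x,0)>0$ for $0<r<1$, so $F$ is not skew-affine.

## 5 Conclusion

For continuous monotone mappings, equality of the two gap functions on a convex body characterizes the skew-affine mappings exactly when the body is smooth.

On a nonsmooth body other continuous monotone mappings with $g=G$ exist, but they are tightly restricted. All their solutions lie on the boundary, and every supporting hyperplane through a solution contains a singular point. They fail to be differentiable at some solution. They also have no continuous monotone extension to a convex neighbourhood of the body on which $g=G$.
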